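# How Many Calls Does the $p$-Norm Weak Learner Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Servedio's PAC analogues of Perceptron and Winnow boost a simple $p$-norm weak learner. On $m$ examples with margin $\gamma$ they call it $O(\gamma^{-2}\log m)$ times, for every $2\le p\le\infty$. We determine how far this number can be reduced by a deterministic booster which reaches the sample only through the weak learner and outputs a linear combination of weak hypotheses. For small $\gamma$ and worst-case samples of size $m\ge(3/\gamma)^9$ in dimension $n$, the answer is
$$\min\{\,n,\ (p/\gamma)^{2/3},\ \gamma^{-2}\,\}$$
up to a factor polylogarithmic in $m/\gamma$. The lower bound holds even if the target depends on one variable and a third of the sample may be misclassified. For $p\ge\gamma^{-2}\ln m$ and $m\ge\gamma^{-18}$, it shows that the original number of calls is optimal up to a constant. The upper bound counts calls only, and places no limit on other computation.

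## 1 INTRODUCTION

A boosting algorithm is usually analyzed against the least helpful weak learner that has a given advantage. When the weak learner is a specific, known procedure, a booster may be able to do much better.

Servedio [14] studied such a procedure, called `WLA`, for linear threshold functions. It computes the weighted average of the signed examples and raises each coordinate to the power $p-1$, keeping its sign. Running Adaboost on `WLA` gives an analogue of Perceptron at $p=2$ and of Winnow at $p=\infty$. The bound on the number of rounds is quadratic in the inverse margin $1/\gamma$ and does not involve $p$.

We show that the best possible number of calls does involve $p$. For deterministic boosters that output linear combinations, in high dimension and up to logarithmic factors, it equals $(p/\gamma)^{2/3}$ until $p$ reaches $\gamma^{-2}$. From there on it equals $\gamma^{-2}$. Every exponent between $2/3$ and $2$ thus occurs on the way from Perceptron to Winnow.

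The lower bound uses a chain of features whose means decay at a rate tuned to $p$. At this rate the unexplored part of the chain cancels exactly in every weak hypothesis. The upper bound uses a cutting-plane method whose distributions move slowly in a norm that is not known in advance.

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 gives the matching booster. In Section 5 we combine the two and look at the extreme values of $p$.

### 1.1 RELATED WORK

Lower bounds of order $\gamma^{-2}$ for voting are due to Freund [5], Klein and Young [8], and Alon, Gonen, Hazan and Moran [1]. Our endpoint $p=\infty$ is a result of the same kind. Those arguments choose the weak learner adversarially or show that no short vote exists. They do not apply to `WLA` in general: at $p=2$, one well-chosen distribution already yields the maximum-margin separator.

The closest work concerns algorithms which may multiply the data matrix by arbitrary vectors on either side. Acceleration gives $\tilde O(\sqrt p/\gamma)$ products [15]. Karmarkar, O'Carroll and Sidford [6] achieve $\tilde O(\gamma^{-2/3})$ for $p=2$ and $p=\infty$. Kornowski and Shamir [9] prove a deterministic lower bound of $\tilde\Omega(\gamma^{-2/3})$ for every $p$, and Wu and Fang [17] give a randomized counterpart for approximate equilibria.

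A call to `WLA` can be simulated by two products, so the bound of [9] applies to boosters. We improve it by a factor of about $\min\{p^{2/3},\gamma^{-4/3}\}$. By [6], such an improvement is false for general products at $p=\infty$. In the other direction, the algorithms of [6] use products which a booster cannot request.

Our lower bound adapts the resisting oracle of Nemirovski and Yudin [12] and a chain of differences like the one in [9]. Our booster maintains a polytope of distributions, as does totally corrective boosting [16]. It builds on the slow movement of Steiner points, established by Bubeck et al. [2] and applied to optimization in known norms by Martínez-Rubio and Guzmán [11] and Loginov et al. [10]. We learn the norm with the matrix square root of AdaGrad [4]; see [13] for the related problem of online factorization. Our use of several earlier iterates plays a role similar to the multi-point method of [6].

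## 2 PRELIMINARIES

Throughout, $2\le p\le\infty$ and $1/p+1/q=1$. A *sample with margin $\gamma$* consists of points $x^1,\dots,x^m\in\Re^n$ with $\|x^j\|_p\le1$ and labels $y_j\in\{-1,1\}$, such that some $u$ with $\|u\|_q=1$ satisfies $y_j\,u\cdot x^j\ge\gamma$ for all $j$. The advantage called $\gamma$ in [14] is half of our $\gamma$.

Let $A$ be the $m\times n$ matrix with rows $y_jx^j$, and let $\Delta$ be the set of distributions on $\{1,\dots,m\}$. The *error* of a real function $f$ is the fraction of indices $j$ with $y_jf(x^j)\le0$. All constants in $O(\cdot)$ are absolute.

### 2.1 THE WEAK LEARNER

For $D\in\Delta$ put $z(D)=A^\top D$ and $F(D)=\|z(D)\|_p$. On input $D$, `WLA` returns the hypothesis $x\mapsto w(D)\cdot x$, where
$$w(D)_i=\operatorname{sign}(z_i)\,|z_i/F(D)|^{p-1}.$$
For $p=\infty$, if $s$ coordinates of $z$ have the largest magnitude, then $w(D)_i=\operatorname{sign}(z_i)/s$ on these coordinates and $w(D)_i=0$ elsewhere. In all cases $\|w(D)\|_q=1$.

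The margins of this hypothesis on the sample form the vector $g(D)=Aw(D)$. Hölder's inequality gives, for all $D,D'\in\Delta$,
$$\|g(D)\|_\infty\le1,\qquad g(D')\cdot D\le g(D)\cdot D=F(D),\qquad \gamma\le F(D)\le1. \tag{1}$$

### 2.2 BOOSTERS

A *booster* is a deterministic procedure which knows $p,\gamma,m,n$ and the labels. It adaptively submits distributions $D$ and receives $g(D)$, that is, the values of the weak hypothesis on the sample. It outputs a real linear combination of the weak hypotheses it has received. Arithmetic is exact, and only the calls are counted.

Adaboost is a booster in this sense. Our starting point is the following result from Sections 3, 4 and 5.2 of [14].

**Theorem 1** *On a sample with margin $\gamma$, Adaboost with* `WLA` *reaches error at most $\mu$ after $O(\gamma^{-2}\log(1/\mu))$ calls. After $O(\gamma^{-2}\log m)$ calls it has margin at least $\gamma/4$ on every example.*

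## 3 A LOWER BOUND ON THE NUMBER OF CALLS

**Theorem 2** *There is an absolute constant $c>0$ for which the following holds. Let $2\le p\le\infty$, $0<\gamma\le c$, $0<\mu\le1/3$ and $m\ge(\gamma\mu)^{-9}$. Let $k$ be a positive integer with*
$$k\le c\,\min\left\{\left(\frac{p^2\ln(1/\mu)}{\gamma^2}\right)^{1/3},\ \frac{\ln(1/\mu)}{\gamma^2},\ \frac p\gamma\right\}.$$
*For every booster making at most $k$ calls and every choice of $m$ labels, there is a sample in $\Re^{k+1}$ with margin $\gamma$ on which the booster's error exceeds $\mu$. The target is the sign of one coordinate.*

We may assume that the booster makes exactly $k$ calls. Put $\beta=52\gamma(1+k/p)$. If $c$ is small enough, the hypotheses of the theorem give
$$\beta\le1/7,\qquad 80k\beta^2\le\tfrac1{50}\ln(1/\mu). \tag{2}$$

### 3.1 A CHAIN WITH DECAYING LEVELS

Let
$$\ell_t=16\gamma\,2^{-t/k}\quad(1\le t\le k),\qquad r=2^{-(p-1)/k},$$
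with $r=0$ when $p=\infty$. Given $a_1,\dots,a_k\in[-1,1]^m$, put $a_{k+1}=0$ and define
$$B_0=4\gamma k^{1/p}\mathbf 1,\qquad B_t=\ell_t\mathbf 1-a_t+ra_{t+1}\quad(1\le t\le k).$$
Let $A$ have columns $B_t/(4k^{1/p})$ for $0\le t\le k$. Together with the labels, this defines a sample.

The entries of $B_1,\dots,B_k$ have magnitude at most $3$, so every row of $A$ has $p$-norm at most $3/4+\gamma\le1$. Column $0$ of $A$ equals $\gamma\mathbf 1$. Hence the sample has margin $\gamma$, and coordinate $0$ determines the label.

**Lemma 3** *There are numbers $\beta_1,\dots,\beta_k\in[0,\beta]$, depending only on $p,\gamma,k$, with the following property. Let $D\in\Delta$ and $1\le i\le k$, and suppose that $a_t\cdot D=0$ for all $t\ge i$. Then*

*(a) $g(D)$ is determined by $D$ and $a_1,\dots,a_i$;*

*(b) $g(D)$ lies in the span of the vectors $\beta_t\mathbf 1-a_t$, $1\le t\le k$.*

**Proof:** We have $B_0\cdot D=4\gamma k^{1/p}$, and $B_t\cdot D=\ell_t$ for $t\ge i$. The remaining products $B_t\cdot D$ involve only $a_1,\dots,a_i$. So these vectors and $D$ determine $w=w(D)$.

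For $i<t\le k$ we have $w_t=rw_{t-1}$. When $p$ is finite, this is because $(\ell_t/\ell_{t-1})^{p-1}=r$. When $p=\infty$, both sides vanish because $\ell_t<\ell_i$. The coefficient of $a_t$ in $\sum_s w_sB_s$ is $rw_{t-1}-w_t$, which is therefore zero for $t>i$. This proves (a).

Since $B_k\cdot D=8\gamma$, the ratio $w_0/w_k$ does not depend on $D$. Specifically,
$$w_0B_0=w_k\eta\mathbf 1,\qquad\text{where }\eta=8\gamma k2^{-p}\le4\gamma k/p.$$
At $p=\infty$ both $w_0$ and $\eta$ are zero. Thus $g(D)$ lies in the span of $B_1,\dots,B_{k-1}$ and $B_k+\eta\mathbf 1$.

Define $\beta_k=\ell_k+\eta$, and $\beta_t=\ell_t+r\beta_{t+1}$ for $t<k$. Then
$$B_k+\eta\mathbf 1=\beta_k\mathbf 1-a_k,\qquad B_t=(\beta_t\mathbf 1-a_t)-r(\beta_{t+1}\mathbf 1-a_{t+1})\quad(1\le t<k),$$
which proves (b). Finally, the inequality $1/(1-e^{-s})\le1+1/s$ gives $1/(1-r)\le1+3k/p$. Hence $\beta_t\le16\gamma/(1-r)+\eta\le\beta$. ■

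### 3.2 CHOOSING THE HIDDEN VECTORS

The vectors $a_t$ must be bounded and exactly orthogonal to the booster's queries. The next lemma shows that they can nevertheless be close to random vectors.

**Lemma 4** *Let $\mathcal U\subseteq\Re^m$ be a subspace of dimension at most $k$. Let $\xi\in[-1,1]^m$ have independent symmetric coordinates. The expected $1$-norm distance from $\xi$ to $\mathcal U^\perp\cap[-1,1]^m$ is at most $\sqrt{2m(k+1)\ln(m+1)}$.*

**Proof:** First let $\xi$ be a uniform sign vector. For $a\in[-1,1]^m$ we have $\|a-\xi\|_1=m-a\cdot\xi$. By duality, the distance in question equals $m-\min_{v\in\mathcal U}\|\xi-v\|_1$.

Let $\bar v_j=\frac12\int_{-1}^1\operatorname{sign}(v_j-s)\,ds$, which is $v_j$ clipped to $[-1,1]$. Then $|\xi_j-v_j|\ge1-\xi_j\bar v_j$. The distance is therefore at most
$$\sup_{v\in\mathcal U,\ s\in\Re}\ \sum_j\xi_j\operatorname{sign}(v_j-s).$$
By Sauer's lemma, at most $(m+1)^{k+1}$ sign vectors occur here. The expected maximum of $N$ such sums is at most $\sqrt{2m\ln N}$, which gives the bound.

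In general, condition on the magnitudes $|\xi_j|$. Apply the first case to the signs of $\xi$ and the subspace $\operatorname{diag}(|\xi|)\,\mathcal U$, and multiply coordinate $j$ of the resulting vector by $|\xi_j|$. ■

Let $\mathcal P$ be the distribution on $[-1,1]$ with density $\cos^2(\pi s/2)$.

**Lemma 5** *Assume (2). If $\zeta\sim\mathcal P^k$, $\|b\|_\infty\le2\beta$ and $\alpha\ne0$, then $\Pr[\alpha\cdot(b-\zeta)<0]\ge6\mu/5$.*

**Proof:** Let $\psi$ be the square root of the density, extended by zero. Since $\int(\psi')^2=\pi^2/4$, for $|h|\le4\beta$ we have
$$\int\psi(s)\psi(s+h)\,ds=1-\tfrac12\|\psi-\psi(\cdot+h)\|_{L^2}^2\ge1-\frac{\pi^2h^2}8\ge e^{-40\beta^2}.$$
So the densities $f_+$ of $b-\zeta$ and $f_-$ of $\zeta-b$ satisfy $\int\sqrt{f_+f_-}\ge e^{-40k\beta^2}$.

Let $\varepsilon$ be the probability in the lemma. The halfspace $\{v:\alpha\cdot v<0\}$ has mass $\varepsilon$ under $f_+$ and $1-\varepsilon$ under $f_-$. Applying Cauchy–Schwarz on this halfspace and on its complement gives $\int\sqrt{f_+f_-}\le2\sqrt{\varepsilon(1-\varepsilon)}$. By (2), it follows that $4\varepsilon(1-\varepsilon)\ge\mu^{1/50}$.

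If $\varepsilon<6\mu/5\le2/5$, however, then $4\varepsilon(1-\varepsilon)<\min\{0.96,\,4.8\mu\}\le\mu^{1/50}$. ■

### 3.3 PROOF OF THEOREM 2

For $\xi_1,\dots,\xi_k\in[-1,1]^m$, consider the $m$ points $\zeta^j=(\xi_{1,j},\dots,\xi_{k,j})$. Let $\operatorname{disc}$ be the supremum, over open halfspaces of $\Re^k$, of the absolute difference between the fraction of these points in the halfspace and its probability under $\mathcal P^k$. If all entries are drawn independently from $\mathcal P$, the Vapnik–Chervonenkis inequality gives $\mathbf E[\operatorname{disc}]=O(\sqrt{k\ln m/m})$.

We build the sample while running the booster. When it submits $D_i$, we choose a vector $\xi_i$. We let $a_i$ be a point nearest to $\xi_i$ in the $1$-norm among the points of $[-1,1]^m$ orthogonal to $D_1,\dots,D_i$. All later $a_t$ will also be orthogonal to $D_i$. So Lemma 3(a) lets us answer now with the value that $g(D_i)$ has on the final sample.

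To choose $\xi_i$, consider
$$\Phi_i=\mathbf E[\operatorname{disc}\mid\xi_1,\dots,\xi_i]+\frac1{\beta m}\sum_{t\le i}\|a_t-\xi_t\|_1.$$
By Lemma 4, a random $\xi_i\sim\mathcal P^m$ makes $\Phi_i-\Phi_{i-1}$ at most $O(\gamma^{-1}\sqrt{k\ln m/m})$ on average. Fix a $\xi_i$ which does at least this well. We have $k\le c/(\mu\gamma^2)$ and $\sqrt{\ln m/m}\le3m^{-4/9}\le3(\gamma\mu)^4$. For small $c$ this yields
$$\Phi_k=O\big(k^{3/2}\gamma^{-1}\sqrt{\ln m/m}\big)<\mu/5.$$

By Lemma 3(b), the margins of the booster's output form a vector $\sum_t\alpha_t(\beta_t\mathbf 1-a_t)$. If $\alpha=0$, the error is $1$. Otherwise put $b_t=\beta_t+\beta\operatorname{sign}(\alpha_t)$.

Call an index $j$ *bad* if $|a_{t,j}-\xi_{t,j}|>\beta$ for some $t$. The fraction of bad indices plus $\operatorname{disc}$ is at most $\Phi_k$. At every other index the margin is at most $\alpha\cdot(b-\zeta^j)$. By Lemma 5, the fraction of negative margins is at least $6\mu/5-\Phi_k>\mu$. ■

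The proof is unchanged if each call also reveals $z(D)$ and $w(D)$, since these too are determined when the call is answered.

## 4 A MATCHING BOOSTER

**Theorem 6** *Let $2\le p<\infty$, $0<\gamma\le1/2$ and $m\ge2$. There is a booster which, on every sample with margin $\gamma$, makes*
$$O\big((p/\gamma)^{2/3}\log^4(mp/\gamma)\big)$$
*calls to* `WLA` *and outputs a convex combination of weak hypotheses with margin greater than $\gamma/2$ on every example.*

### 4.1 THE GEOMETRY OF THE WEAK HYPOTHESES

Define the Euclidean unit vector $\phi(D)$ by $\phi(D)_i=\operatorname{sign}(z_i)|z_i/F(D)|^{p/2}$. The following lemma is proved in Appendix A.

**Lemma 7** *Let $D,D'\in\Delta$.*

*(a) $\|\phi(D)-\phi(D')\|_2^2\le2p\,\big(1-g(D')\cdot D/F(D)\big)$.*

*(b) Suppose $|\phi(D)_i|,|\phi(D')_i|\le\rho_i$ for all $i$, and let $M_\rho=A\operatorname{diag}(\rho_i^{1-2/p})$, with $0^0=1$. The rows of $M_\rho$ have Euclidean norm at most $\|\rho\|_2$. Moreover $g(D)-g(D')=M_\rho v$ for some $v$ with $\|v\|_2\le2\|\phi(D)-\phi(D')\|_2$.*

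From (1) we obtain
$$F(D)-g(D')\cdot D\le(g(D)-g(D'))\cdot(D-D')\le2\|D-D'\|_1. \tag{3}$$
Applying Lemma 7 with $\rho_i=\max\{|\phi(D)_i|,|\phi(D')_i|\}$ then gives
$$\|g(D)-g(D')\|_\infty\le6\sqrt{p\|D-D'\|_1/\gamma}. \tag{4}$$

This continuity permits a line search. Fix a tolerance $0<\kappa<1$. For $U,V\in\Delta$ and $\nu\le F(U)$, the procedure $\mathtt{Search}(U,V,\nu)$ returns a point $Y=(1-s)U+sV$ with $s\in[0,1]$ such that
$$g(Y)\cdot U\ge\nu-\kappa,\qquad\text{and either }s=1\text{ or }g(Y)\cdot U\le\nu. \tag{5}$$
If $g(V)\cdot U\ge\nu$, it returns $V$. Otherwise it bisects on $s$, keeping $g(Y)\cdot U\ge\nu$ at the left endpoint and $g(Y)\cdot U<\nu$ at the right endpoint. By (4), the right endpoint satisfies (5) after $O(\log(p/(\kappa\gamma)))$ calls.

We also need the dyadic argument behind the Rademacher–Menshov inequality. For an integer $k\ge1$, let $k^-$ be obtained by clearing the lowest nonzero binary digit of $k$.

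**Lemma 8** *Let $f_0,\dots,f_K$ be Euclidean unit vectors and let $\tau_0\le\dots\le\tau_K$. Suppose $\|f_k-f_{k^-}\|_2^2\le\tau_k-\tau_{k^-}$ for all $k\ge1$. Then, with $d=\lceil\log_2(K+1)\rceil$,*
$$\sum_i\max_kf_{k,i}^2\le2+2d^2(\tau_K-\tau_0).$$

**Proof:** Each $f_k-f_0$ is a sum of at most $d$ distinct increments $f_l-f_{l^-}$. Hence
$$\max_kf_{k,i}^2\le2f_{0,i}^2+2d\sum_l(f_{l,i}-f_{l^-,i})^2.$$
Now sum over $i$. The intervals $(l^-,l]$ have at most $d$ different lengths, and those of equal length are disjoint. So $\sum_l(\tau_l-\tau_{l^-})\le d(\tau_K-\tau_0)$. ■

### 4.2 MOVING SLOWLY IN AN UNKNOWN NORM

Consider a game of $T$ rounds with nonempty compact convex sets $\Delta=P_0\supseteq P_1\supseteq\dots\supseteq P_T$. In round $t$ a *selector* chooses $V_t\in P_{t-1}$. It is then shown $P_t$ and chooses $V_t'\in P_t$. Finally it is shown a vector $b_t\in\Re^m$.

**Theorem 9** *For $m,T\ge2$ there is a deterministic selector with the following guarantee. Suppose that $b_t=Mv_t$ for all $t$, where the rows of $M$ and the vectors $v_t$ have Euclidean norm at most $1$. Then in at least $T/2$ rounds,*
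$$|b_t\cdot(V_t'-V_t)|=O\big(\ln^{9/4}(mT)/T\big).$$

The selector does not know $M$, which may depend on the entire play. The proof is in Appendix B.

### 4.3 THE BOOSTER AND ITS ANALYSIS

For absolute constants $C_1,C_2$ fixed below, set
$$T=\lceil C_1(p/\gamma)^{2/3}\ln^3(mp/\gamma)\rceil,\qquad L=\ln(mT/\gamma),$$
$$\theta=4L/T,\qquad\kappa=\theta\gamma^2/16,\qquad\sigma=C_2\,pL^2/\sqrt T.$$
Note that $L\le\ln(2C_1)+5\ln(mp/\gamma)$. In particular $\theta<1$ when $C_1$ is large. The booster appears in Figure 1. It computes values of $F$ from (1).

> Set $k=0$ and $P_0=\Delta$, and let $U_0$ be uniform. For $t=1,\dots,T$:
>
> 1. Put $\nu=(1-\theta)F(U_k)$. Get $V_t$ from the selector and let $Y_t=\mathtt{Search}(U_k,V_t,\nu)$.
> 2. Put $P_t=\{D\in P_{t-1}:g(Y_t)\cdot D\le\gamma/2\}$. If $P_t$ is empty, stop and output the convex combination of weak hypotheses with the largest minimum margin.
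> 3. Get $V_t'$ from the selector and let $Y_t'=\mathtt{Search}(U_k,V_t',\nu)$.
> 4. Show the selector $b_t=(g(Y_t')-g(Y_t))/\sigma$.
> 5. If some $Y\in\{Y_t,Y_t'\}$ has $F(Y)\le\nu$, increase $k$ by one and then set $U_k=\mathtt{Search}(U_{k^-},Y,F(Y))$.

Figure 1: The booster.

**Proof of Theorem 6:** Each round makes $O(\log(mp/\gamma))$ calls. If some $P_t$ is empty, then $\min_{D\in\Delta}\max_{s\le t}g(Y_s)\cdot D>\gamma/2$, and the minimax theorem supplies the required convex combination. We assume that $P_T$ is nonempty and derive a contradiction.

*Few rounds change $k$.* In step 5, properties (1) and (5) give
$$F(U_k)=(1-s)\,g(U_k)\cdot U_{k^-}+s\,g(U_k)\cdot Y\le F(Y)\le(1-\theta)F(U_{k-1}).$$
So the values $F(U_k)$ decrease, which also shows that the calls to $\mathtt{Search}$ in step 5 are legal. Since $\gamma\le F\le1$, at most $\ln(1/\gamma)/\theta\le T/4$ rounds change $k$.

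*Theorem 9 applies.* In step 5 we also have $g(U_k)\cdot U_{k^-}\ge F(U_k)-\kappa$. Since $\kappa/\gamma\le\theta\le\ln(F(U_{k^-})/F(U_k))$, Lemma 7(a) yields
$$\|\phi(U_k)-\phi(U_{k^-})\|_2^2\le4p\ln\frac{F(U_{k^-})}{F(U_k)}.$$
Lemma 8, with $\tau_k=-4p\ln F(U_k)$, now shows that $\sum_i\max_k\phi(U_k)_i^2=O(pL^3)$.

By (5) and Lemma 7(a), both $\phi(Y_t)$ and $\phi(Y_t')$ are within squared distance $4p\theta$ of $\phi(U_k)$, for the $U_k$ used to find them. Let $\rho_i=\max_t\max\{|\phi(Y_t)_i|,|\phi(Y_t')_i|\}$. Then
$$\|\rho\|_2^2\le O(pL^3)+16Tp\theta=O(pL^3).$$
By Lemma 7(b), $\sigma b_t=M_\rho v_t$, where $\|v_t\|_2\le8\sqrt{p\theta}=16\sqrt{pL/T}$ and the rows of $M_\rho$ have norm $O(\sqrt{pL^3})$. The product of these two bounds is at most $\sigma$ for a suitable $C_2$, which does not depend on $C_1$. After rescaling, the hypothesis of Theorem 9 holds.

*The other rounds force movement.* Consider a round which does not change $k$. Drop the subscripts, and write $g=g(Y)$ and $g'=g(Y')$.

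We first claim that $g'\cdot V'\ge F(Y')$. This is clear if the search returned $s=1$. Otherwise $g'\cdot U\le\nu<F(Y')$, and the claim follows because $F(Y')$ is a convex combination of $g'\cdot U$ and $g'\cdot V'$. Since $V'\in P_t$ and $F(Y')\ge\gamma$, we obtain
$$(g'-g)\cdot V'\ge\gamma/2.$$

Next write $Y=(1-s)U+sV$. By (1), $(g'-g)\cdot Y\le0$. If $s=1$, this says that $(g'-g)\cdot V\le0$. If $s<1$, then (5) gives $g\cdot U\le\nu\le g'\cdot U+\kappa$, and so $s(g'-g)\cdot V\le\kappa$. In this case (3) also gives $\theta\gamma\le F(U)-g\cdot U\le4s$. In both cases $(g'-g)\cdot V\le\gamma/4$. Therefore
$$\sigma\,b_t\cdot(V_t'-V_t)\ge\gamma/4.$$

This inequality holds in at least $3T/4$ rounds, and the bound of Theorem 9 holds in at least $T/2$ rounds. A round in which both hold gives
$$T^{3/2}=O\big(pL^{17/4}/\gamma\big).$$
But $T^{3/2}\ge C_1^{3/2}(p/\gamma)\ln^{9/2}(mp/\gamma)$. For large $C_1$ this is a contradiction. ■

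The output has $q$-norm at most $1$ and margin greater than $\gamma/2$. These are the only properties used in the generalization analysis of [14, Section 4.3]. So the new booster retains the PAC sample complexity $\tilde O(1/(\epsilon\gamma^2))$.

## 5 DISCUSSION

Let $R$ be the least number of calls with which some booster attains error zero on every sample of $m$ examples in $\Re^n$ with margin $\gamma$.

**Corollary 10** *Let $2\le p\le\infty$, $0<\gamma\le c$ and $m\ge(3/\gamma)^9$. Put $R^*=\min\{n,(p/\gamma)^{2/3},\gamma^{-2}\}$. Then*
$$cR^*\le R\le O\big(R^*\log^4(m/\gamma)\big).$$
*The lower bound also holds if error $1/3$ is allowed.*

**Proof:** For the lower bound, apply Theorem 2 with $\mu=1/3$ and
$$k=\min\big\{n-1,\ \lfloor c\min\{(p/\gamma)^{2/3},\gamma^{-2}\}\rfloor\big\},$$
padding the examples with zeros. This gives $R\ge k+1\ge cR^*$. If $k=0$, the inequality $R\ge1$ is trivial.

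For the upper bound, use Theorem 6 when $p\le\gamma^{-2}$ and Theorem 1 otherwise. It remains to show that $n$ calls always suffice. Suppose the span of the answers so far contains no strictly positive vector. By Gordan's theorem some $D\in\Delta$ is orthogonal to this span. Since $g(D)\cdot D>0$, the answer to $D$ enlarges the span. All answers lie in the column space of $A$, which has dimension at most $n$ and contains the positive vector $Au$. ■

In particular, $R$ is exactly $n$ when $n-1\le c\min\{(p/\gamma)^{2/3},\gamma^{-2}\}$.

### 5.1 $p=2$ AND THE PERCEPTRON ANALOGUE

For $p=2$, and for every fixed finite $p$, the factor $\gamma^{-2}$ in Theorem 1 can be replaced by its cube root, up to logarithmic factors. The exponent $2/3$ is the one known for general matrix-vector products [6, 9]. For fixed $p$, restricting an algorithm to reweighting the sample and calling `WLA` thus costs only logarithmic factors.

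### 5.2 LARGE $p$ AND THE WINNOW ANALOGUE

Suppose $\gamma\le c$, $m\ge\gamma^{-18}$ and $p\ge\gamma^{-2}\ln m$. Theorem 2 with $\mu=m^{-1/18}$ shows that in high dimension $\Omega(\gamma^{-2}\log m)$ calls are needed to reach error zero. In this range no booster improves on Theorem 1 by more than a constant factor.

The choices $p=\ln n$ and $p=\infty$ give essentially the same sample complexity, but very different numbers of calls. For $n\ge8$, a sample with margin $\gamma$ for $p=\infty$ has margin $\gamma/e$ for $p=\ln n$ after rescaling. With the latter weak learner, $\gamma^{-2/3}\operatorname{polylog}(mn/\gamma)$ calls therefore suffice. With the former, $\Omega(\gamma^{-2})$ calls are needed already in dimension $O(\gamma^{-2})$.

## 6 OPEN QUESTIONS

Our hard sample is built against a given deterministic booster. We do not know whether the dependence on $p$ persists for randomized boosters, or for samples drawn independently from a fixed distribution. We have also not bounded the running time of the selector, which is defined through Gaussian integrals. Can a booster as simple as Adaboost attain the bound of Theorem 6?

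## References

[1] N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners, *in* Proc. STOC (2021).

[2] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally, *in* Proc. SODA (2020).

[3] I. Csiszár. I-divergence geometry of probability distributions and minimization problems, *Ann. Probab.* **3** (1975).

[4] J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization, *J. Mach. Learn. Res.* **12** (2011).

[5] Y. Freund. Boosting a weak learning algorithm by majority, *Inform. and Comp.* **121** (1995).

[6] I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347.

[7] F. Kittaneh and Y. Manasrah. Improved Young and Heinz inequalities for matrices, *J. Math. Anal. Appl.* **361** (2010).

[8] P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, *SIAM J. Comput.* **44** (2015).

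[9] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games, arXiv:2412.06990.

[10] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry, arXiv:2609.32910.

[11] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates, arXiv:2609.20701.

[12] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] A. Nikolov, H. Tang and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization, arXiv:2605.08358.

[14] R. Servedio. PAC analogues of Perceptron and Winnow via boosting the margin, *in* Proc. COLT (2000).

[15] G. Wang, R. Hanashiro, E. Guha and J. Abernethy. On accelerated perceptrons and beyond, *in* Proc. ICLR (2023).

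[16] M. Warmuth, J. Liao and G. Rätsch. Totally corrective boosting algorithms that maximize the margin, *in* Proc. ICML (2006).

[17] W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games, arXiv:2610.02095.

## A PROOF OF LEMMA 7

Write $\phi=\phi(D)$, $\phi'=\phi(D')$, $\hat z=z(D)/F(D)$ and $w'=w(D')$. Then
$$1-\frac{g(D')\cdot D}{F(D)}=\sum_i\left(\frac{\phi_i^2}p+\frac{\phi_i'^2}q-\hat z_iw_i'\right).$$
If $\phi_i\phi_i'\ge0$, the weighted arithmetic-geometric mean inequality gives
$$\hat z_iw_i'=(\phi_i\phi_i')^{2/p}(\phi_i'^2)^{1-2/p}\le\tfrac2p\phi_i\phi_i'+\big(1-\tfrac2p\big)\phi_i'^2.$$
So the $i$th term is at least $(\phi_i-\phi_i')^2/p$; this is the refined Young inequality of [7]. If $\phi_i\phi_i'<0$, the term is at least $(\phi_i^2+\phi_i'^2)/p\ge(\phi_i-\phi_i')^2/(2p)$. This proves (a).

For (b), note that $w(D)_i=\operatorname{sign}(\phi_i)|\phi_i|^{2-2/p}$. By the mean value theorem, $w(D)_i-w_i'=\rho_i^{1-2/p}v_i$ for some $v_i$ with $|v_i|\le2|\phi_i-\phi_i'|$. Finally, Hölder's inequality and $\|\rho\|_2\ge1$ give
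$$\sum_iA_{ji}^2\rho_i^{2(1-2/p)}\le\|x^j\|_p^2\,\|\rho\|_2^{2(1-2/p)}\le\|\rho\|_2^2.\qquad■$$

## B PROOF OF THEOREM 9

In this appendix $L=\ln(mT)$. Square roots and maxima of vectors are taken coordinatewise.

### B.1 A perturbed maximum-entropy point

Let $\operatorname{Ent}(D)=-\sum_jD_j\ln D_j$. For a nonempty compact convex set $P\subseteq\Delta$, define
$$\Psi_P(\zeta)=\max_{D\in P}\{\zeta\cdot D+\operatorname{Ent}(D)\}.$$
The maximizer $D_P(\zeta)$ is unique and equals $\nabla\Psi_P(\zeta)$.

For $H\succeq0$, let $\xi_H$ be Gaussian with covariance $H$ and coordinate means $-H_{jj}/2$. Thus $\mathbf E\exp(\xi_{H,j})=1$. Put
$$W(P,H)=\mathbf E\,\Psi_P(\xi_H),\qquad V(P,H)=\mathbf E\,D_P(\xi_H)\in P.$$
We have
$$-\tfrac12\max_jH_{jj}\le W(P,H)\le\ln m. \tag{6}$$
The lower bound follows by fixing any $D\in P$. The upper bound follows from $\Psi_P(\zeta)\le\ln\sum_je^{\zeta_j}$ and Jensen's inequality.

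**Lemma 11** *Let $P'\subseteq P$ and $H'\succeq H$. Put $V=V(P,H)$, $V'=V(P',H')$ and $\delta=W(P,H)-W(P',H')$.*

*(a) $\|\sqrt V-\sqrt{V'}\|_2^2\le\delta$.*

*(b) If $H'=H$ and all $H_{jj}\le h$, then $\|H^{1/2}(V-V')\|_2\le(1+2\sqrt{\ln T})\,\delta+2\sqrt h/T$.*

**Proof:** (a) Write $\xi_{H'}=\zeta+\eta$, where $\zeta$ and $\eta$ are independent copies of $\xi_H$ and $\xi_{H'-H}$. Fix $\zeta$, and put $D'=D_{P'}(\zeta+\eta)$ and $\bar D=\mathbf E_\eta D'\in P$. Using $\ln s\le s-1$,
$$\mathbf E_\eta[\eta\cdot D'+\operatorname{Ent}(D')]-\operatorname{Ent}(\bar D)=\mathbf E_\eta\sum_jD_j'\ln\frac{e^{\eta_j}\bar D_j}{D_j'}\le\mathbf E_\eta\sum_j(e^{\eta_j}\bar D_j-D_j')=0.$$

The Pythagorean inequality [3] states that if $D^*$ minimizes $\mathrm{KL}(\cdot\|G)$ over $P$, then $\mathrm{KL}(D\|G)\ge\mathrm{KL}(D\|D^*)+\mathrm{KL}(D^*\|G)$ for all $D\in P$. Taking $G_j\propto e^{\zeta_j}$, we obtain
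$$\mathbf E_\eta\Psi_{P'}(\zeta+\eta)\le\zeta\cdot\bar D+\operatorname{Ent}(\bar D)\le\Psi_P(\zeta)-\mathrm{KL}(\bar D\,\|\,D_P(\zeta)).$$
Average over $\zeta$ and use the joint convexity of relative entropy. This gives $\delta\ge\mathrm{KL}(V'\|V)\ge\|\sqrt V-\sqrt{V'}\|_2^2$.

(b) We follow the Steiner point argument of [2]. Let $Z$ be a standard Gaussian vector, and let
$$f(Z)=(\Psi_P-\Psi_{P'})\big(H^{1/2}Z-\tfrac12\operatorname{diag}H\big).$$
Then $f\ge0$, $\mathbf Ef=\delta$ and $\|\nabla f\|_2\le2\sqrt h$. The Gaussian Poincaré inequality gives $(\mathbf Ef^2)^{1/2}\le\delta+2\sqrt h$. Integration by parts gives $H^{1/2}(V-V')=\mathbf E\nabla f=\mathbf E[Zf]$.

Let $v$ be a unit vector and put $s=2\sqrt{\ln T}$. Then $\mathbf E(v\cdot Z-s)_+^2\le e^{-s^2/2}=T^{-2}$. By Cauchy–Schwarz,
$$\mathbf E[(v\cdot Z)f]\le s\delta+\mathbf E[(v\cdot Z-s)_+f]\le s\delta+(\delta+2\sqrt h)/T.\qquad■$$

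### B.2 The selector

Let $\Lambda=C_3L^3$ for a large absolute constant $C_3$. Put $\lambda=12\sqrt\Lambda/T$ and $J=\lceil m\Lambda\rceil$. For a positive vector $\pi$, with $\Pi=\operatorname{diag}\pi$, and a matrix $S\succeq0$, define
$$Q=(\lambda^2I+\Pi^{1/2}S\Pi^{1/2})^{1/2},\qquad K(\pi,S)=\Pi^{-1/2}(Q-\lambda I)\Pi^{-1/2},\qquad N(\pi,S)=\operatorname{tr}(Q-\lambda I).$$
If $S=BB^\top$ and $\tilde Q=(\lambda^2I+B^\top\Pi B)^{1/2}$, the singular value decomposition of $\Pi^{1/2}B$ shows that
$$K=B(\tilde Q+\lambda I)^{-1}B^\top,\qquad N=\operatorname{tr}(\tilde Q-\lambda I).$$
The matrix square root preserves the semidefinite order, and inversion reverses it. Hence $K$ is nondecreasing in $S$ and nonincreasing in $\pi$, while $N$ is nondecreasing in both.

We will also use the following identity. If $Q_+=(Q^2+\varepsilon\hat b\hat b^\top)^{1/2}$, then
$$\operatorname{tr}(Q_+-Q)=\operatorname{tr}\big[(Q_++Q)^{-1}(Q_+^2-Q^2)\big]=\varepsilon\,\hat b^\top(Q_++Q)^{-1}\hat b. \tag{7}$$

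The selector starts with $\pi=\mathbf 1/m$ and $S=H=0$. In round $t$ it chooses $V_t=V(P_{t-1},H)$ and $V_t'=V(P_t,H)$, and replaces $\pi$ by $\max\{\pi,V_t,V_t'\}$. On seeing $b_t$, it performs the following *small step* $J$ times:

1. Put $S_+=S+b_tb_t^\top/(JT)$.
2. Add $K(\pi,S_+)-K(\pi,S)$ to $H$, and replace $S$ by $S_+$.
3. Replace each $\pi_j$ by $\max\{\pi_j,e^{H_{jj}}/m\}$.

By the monotonicity properties above, $H$ and $N(\pi,S)$ never decrease, and $H\succeq K(\pi,S)$ throughout.

### B.3 The weights stay bounded

The hypothesis of Theorem 9 gives $\|b_t\|_\infty\le1$. It also shows that at all times $S=MGG^\top M^\top$ for some matrix $G$ of Frobenius norm at most $1$. Now $N(\pi,S)$ is at most the sum of the singular values of $\Pi^{1/2}MG$. Hence
$$N(\pi,S)\le\|\Pi^{1/2}M\|_F\,\|G\|_F\le\sqrt{\|\pi\|_1}. \tag{8}$$

Put $h=\ln(m(1+2\sqrt\Lambda))$. We claim that at all times
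$$\|\pi\|_1\le\Lambda\qquad\text{and}\qquad\max_jH_{jj}\le h. \tag{9}$$
We argue by induction over the updates of $\pi$. Suppose all earlier values of $\pi$ satisfy $\|\pi\|_1\le\Lambda$.

Consider a small step performed so far, and let $\epsilon_j\ge0$ be the amount it added to $H_{jj}$. Its *gain* is
$$\sum_j\pi_j\epsilon_j=N(\pi,S_+)-N(\pi,S).$$
By (7), the gain is at most $\Lambda/(2\lambda JT)\le1/m$. Since $\pi_j\ge1/m$, each $\epsilon_j$ is at most $1$.

Before the step we had $e^{H_{jj}}/m\le\pi_j$. So the step increased $E=\frac1m\sum_je^{H_{jj}}$ by at most twice its gain. By (8) and the monotonicity of $N$, the gains so far sum to at most $\sqrt\Lambda$. Thus $E\le1+2\sqrt\Lambda$, and all $H_{jj}\le h$.

By Lemma 11(a) and (6), the values of $W$ along the points $V_1,V_1',V_2,\dots$ chosen so far are nonincreasing and lie in an interval of length $3h/2$. Apply Lemma 8 to the square roots of these points, with $\tau=-W$. It shows that their coordinatewise maximum has $1$-norm at most $2+3h\lceil\log_22T\rceil^2$. The updated $\pi$ therefore satisfies
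$$\|\pi\|_1\le E+2+3h\lceil\log_22T\rceil^2\le\Lambda,$$
provided $C_3$ is large. This proves (9). Note that $h=O(L)$.

### B.4 Most rounds have small movement

Fix a round $t$, and let $\pi,S,Q,H$ have their values just before its small steps. Put
$$\hat b=\Pi^{1/2}b_t,\qquad\chi_t=\hat b^\top Q^{-1}\hat b,\qquad\delta_t=W(P_{t-1},H)-W(P_t,H).$$
The $\delta_t$ are nonnegative and sum to at most $3h/2$. So at most $T/4$ rounds have $\delta_t>6h/T$.

Suppose $\chi_t>\lambda T$, and put $\varepsilon=\lambda/\chi_t<1/T$. Then $\varepsilon\hat b\hat b^\top\preceq\lambda Q\preceq Q^2$, so the matrix $Q_+$ in (7) satisfies $Q_+\preceq\sqrt2\,Q$. By (7) and monotonicity, this round increases $N$ by at least $\varepsilon\chi_t/3=\lambda/3$. By (8) and (9), there are at most $3\sqrt\Lambda/\lambda=T/4$ such rounds.

At least $T/2$ rounds remain. In any of them, write $d=V_t'-V_t$. Since $\pi\ge\max\{V_t,V_t'\}$, Lemma 11 gives
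$$\sum_j\frac{d_j^2}{\pi_j}\le4\delta_t=O(L/T),\qquad d^\top Hd=O(L^3/T^2).$$
Finally, by Cauchy–Schwarz and $K(\pi,S)\preceq H$,
$$(b_t\cdot d)^2\le\chi_t\;d^\top\Pi^{-1/2}Q\,\Pi^{-1/2}d\le\lambda T\Big(d^\top Hd+\lambda\sum_j\frac{d_j^2}{\pi_j}\Big)=O\big(L^{9/2}/T^2\big).\qquad■$$
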